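\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times,titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Thh}{{\widehat{\Theta}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Sharp Prediction Bounds for Covariate-dependent Stacking\\ Tuned by Marginal Likelihood with a Variance Floor}
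\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\large\bf Abstract}\end{center}

Covariate-dependent stacking (CDST) expands each of $J$ model weights in $M$ basis functions and tunes $J$ ridge penalties by marginal likelihood. We ask whether this flexibility is free when constant weights would have sufficed. With the usual estimate of the error variance it is not: in a heteroscedastic example the risk is larger than that of ordinary stacking by a factor of order $M$. We then prove that a floor on the working variance removes this cost. We assume independent and identically distributed data with a bounded regression function and sub-Gaussian errors, clip the predictions, and set the floor at a large constant times the squared bound times the number of splits. For arbitrary base learners, any covariate distribution and any fixed basis, the split-averaged prediction risk at \emph{every} stationary point of the likelihood exceeds that of any bounded constant-weight stack by $O(J/m)$, where $m$ is the validation size. This is the optimal rate for learning the constant weights alone, and it involves neither $M$ nor a logarithm. Global maximizers satisfy a fast oracle inequality with leading constant one against bounded covariate-dependent stacks. With a wavelet basis and bounded base predictors, they adapt at the minimax rate to a range of smoothness levels above half the dimension. The main tool is a determinantal inequality for clipped linear predictors that requires no condition on the features.

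\bigskip\noindent
{\bf Key words}: Cross-validation; EM algorithm; Marginal likelihood; Oracle inequality; Stacking

\section{Introduction}

When several predictive models are available, combining them is often more accurate than choosing one. Stacking \citep{wolpert,breiman} learns the combination from out-of-fold predictions, and its theory rests on oracle inequalities for cross-validation \citep{vaart}. Since the merits of a model can change with location or time, several authors have let the weights depend on covariates \citep{sill,capezza,yao}. This enlarges the problem considerably. Constant weights for $J$ models can be learned from $m$ validation points at the optimal cost $J/m$ \citep{tsybakov}, whereas $J$ weight functions with $M$ coefficients each could cost $JM/m$.

\citet{ws} control this cost by giving each weight function its own ridge penalty and estimating the penalties with an EM algorithm for a Gaussian working model. They call the method covariate-dependent stacking (CDST). In their experiments it improves on ordinary stacking when the best weights vary and matches it otherwise. The results are also insensitive to $M$ and to the starting point. Their oracle inequality does not explain these findings. It treats the penalties as given, its leading constant is unspecified, and its remainder is of order $m^{-1/2}\log m$. This leaves open the question that matters most to a user: can the tuned method replace ordinary stacking without a loss, while still finding covariate dependence when it exists?

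We answer this question for the prediction risk, averaged over the splits, when the regression function is bounded, the errors are sub-Gaussian and the predictions are clipped. The answer depends on the variance in the working model. If it is estimated as usual, the method can pay for all $M$ basis functions although a constant weight is exact (Proposition~\ref{prop:floor}). If it is kept above a sufficiently large floor, every stationary point of the likelihood competes with any bounded constant-weight stack at the rate $J/m$, with leading constant one (Theorem~\ref{thm:main}). Stationary points also compete with bounded covariate-dependent stacks at a slow rate, which cannot be improved in general (Proposition~\ref{prop:local}). Global maximizers do so at a fast rate, and adapt to the smoothness of the weights (Theorem~\ref{thm:adapt}). The working model may be entirely wrong, and nothing is assumed about the distribution of the covariates.

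Three lines of work are closely related. The first concerns learned combination rules. \citet{hasson} give guarantees for choosing among stacking rules by cross-validation, \citet{gao} prove asymptotic optimality of smooth localized weights, and \citet{zhou} study diagnostics for when such weights help. The second concerns tuning. For a single penalty in Gaussian regression with fixed design, \citet{kneip} analyzes $C_p$, and \citet{bellec} show that $Q$-aggregation tunes the penalty at the cost of one parameter. \citet{feng} tune several penalties on a further validation sample under a Lipschitz condition. For marginal likelihood, \citet{rousseau} derive asymptotic rates, \citet{dicker} give finite-sample bounds for a model with one random effect, and \citet{aravkin} study the stationarity conditions and the mean squared error under design assumptions. The third concerns clipped least squares without design assumptions. The classical bound of \citet[Theorem~11.3]{gyorfi} has an extra logarithm and a leading constant above one. \citet{mourtada} obtain the optimal bound in expectation by a leave-one-out argument, and show that it can fail with constant probability when the best linear predictor is unbounded. Data-driven penalties require an exponential bound that is uniform over the coefficients. Theorem~\ref{thm:fixed} supplies one for bounded comparators. To our knowledge, neither that theorem nor Theorem~\ref{thm:main} follows from these works.

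Section~\ref{sec:method} describes the method and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:ex} gives two examples that mark their limits, and Section~\ref{sec:conc} concludes. General inequalities, all proofs and the details of the EM algorithm are in the appendices.

\section{Methodology}\label{sec:method}

\subsection{Review: Covariate-dependent Stacking}

We observe $(X_1,Y_1),\ldots,(X_n,Y_n)\in\mathcal X\times\R$. Let $\mI_1,\ldots,\mI_V\subset\{1,\ldots,n\}$ be fixed validation sets, each of size $m$, and put $N=Vm$. Hold-out validation has $V=1$, and $V$-fold cross-validation has $N=n$. The base predictor $f_{jv}$ is obtained by running the $j$th learner on the observations outside $\mI_v$. Given a fixed basis $E:\mathcal X\to\R^M$ and a parameter $\Theta=(\mu,\gamma)\in\R^J\times\R^{JM}$, the stack for split $v$ is
\[
g_{\Theta,v}(x)=\sum_{j=1}^J\{\mu_j+E(x)^\top\gamma_j\}f_{jv}(x),
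\]
and we write $g_\Theta=(g_{\Theta,1},\ldots,g_{\Theta,V})$. Ordinary stacking is the case $\gamma=0$.

Vectors in $\R^N$ are indexed by the pairs $(v,i)$ with $i\in\mI_v$. The vector $y$ has entries $Y_i$. For a family of functions $g=(g_1,\ldots,g_V)$, the vector $\bg$ has entries $g_v(X_i)$. Thus $\bg_\Theta=F\mu+\sum_jW_j\gamma_j$, where $F$ has entries $f_{jv}(X_i)$ and $W_j$ has rows $f_{jv}(X_i)E(X_i)^\top$.

We parametrize the penalties by their reciprocals $t\in[0,\infty)^J$ and set $\|\gamma\|_t^2=\sum_j\|\gamma_j\|^2/t_j$. Here $0/0=0$ and $a/0=\infty$ for $a>0$, so $t_j=0$ makes the $j$th weight constant. For given $t$, the weights solve
\begin{equation}\label{eq:ridge}
q(t)=\min_\Theta\big\{\|y-\bg_\Theta\|^2+\|\gamma\|_t^2\big\}.
\end{equation}
A minimizer $\Thh=(\hat\mu,\hat\gamma)$ and its residual $r=y-\bg_\Thh$ are characterized by
\begin{equation}\label{eq:normal}
F^\top r=0,\qquad \hat\gamma_j=t_jW_j^\top r\quad(j=1,\ldots,J).
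\end{equation}

\subsection{Tuning by Marginal Likelihood}

Put $K_j=W_jW_j^\top$ and $K(t)=\sum_jt_jK_j$, and define
\[
\Lambda(t)=\log\det\{I+K(t)\},\qquad \df(t)=\tr\big[K(t)\{I+K(t)\}^{-1}\big].
\]
The working model takes $y\mid\gamma$ to be $\mathcal N(\bg_\Theta,s^2I)$, with independent $\gamma_j\sim\mathcal N(0,s^2t_jI)$. For a given working variance $s^2$, maximizing its marginal likelihood over $(\mu,t)$ amounts to minimizing
\[
\ell_s(t)=q(t)+s^2\Lambda(t).
\]
A minimizer exists, because $\Lambda(t)\to\infty$ as $t_j\to\infty$ unless $K_j=0$. The criterion is not convex, so we also consider its stationary points. Since $\partial q/\partial t_j=-\|W_j^\top r\|^2$, we call $\hat t$ \emph{stationary} if, with $r$ computed at $\hat t$,
\begin{equation}\label{eq:kkt}
\|W_j^\top r\|^2\le s^2\tr\big[\{I+K(\hat t)\}^{-1}K_j\big]\quad\text{for all $j$, with equality if $\hat t_j>0$.}
\end{equation}
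All local minimizers are stationary. From \eqref{eq:normal} and \eqref{eq:kkt} we obtain the re-estimation identity of \citet{mackay},
\begin{equation}\label{eq:balance}
r^\top\bg_\Thh=\|\hat\gamma\|_{\hat t}^2=s^2\df(\hat t).
\end{equation}

\subsection{Computation}

The EM algorithm of \citet{ws} updates $\mu$, the prior variances and $s^2$. We consider one change to it: after each update, replace $s^2$ by $\max(s^2,s_0^2)$ for a given floor $s_0^2$. With or without this change, any limit with $s>0$ of iterates started from positive prior variances is stationary (Appendix~C).

\section{Theoretical Validation}\label{sec:theory}

\subsection{Motivation}

A fit with $\df(\hat t)$ effective parameters overfits by a multiple of $\df(\hat t)$. Identity \eqref{eq:balance} shows that a stationary fit is also shrunk by an amount proportional to $s^2\df(\hat t)$. For large $s$ the second effect should cancel the first. To make this rigorous we must show that the overfitting is linear in the \emph{observed} degrees of freedom, uniformly over all penalties. A logarithmic loss would destroy the cancellation at a constant floor.

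\subsection{Setting}

The observations are independent copies of $(X,Y)$, where $Y=g_0(X)+\varepsilon$ and, for a known $B>0$,
\begin{equation}\label{eq:ass}
|g_0|\le B,\qquad \E[e^{u\varepsilon}\mid X]\le e^{u^2B^2/2}\quad\text{for all }u\in\R.
\end{equation}
The errors may be heteroscedastic. Let $T$ denote clipping to $[-B,B]$. The excess prediction risk of a function, and the split-averaged risk of a family $g=(g_1,\ldots,g_V)$, are
\[
R(g_v)=\int(g_v-g_0)^2\,dP_X,\qquad \mR(g)=\frac1V\sum_{v=1}^VR(g_v).
\]
Our estimator is $\hat g=(Tg_{\Thh,1},\ldots,Tg_{\Thh,V})$, where $\Thh$ solves \eqref{eq:ridge} at $\hat t$. By convexity, $\mR(\hat g)$ also bounds the risk of the single predictor $V^{-1}\sum_vTg_{\Thh,v}$.

A family $g$ is called \emph{admissible} if each $g_v$ depends only on the observations outside $\mI_v$ and $|g_v|\le B$ almost surely. A nonrandom $\Theta$ is admissible if $g_\Theta$ is. Its weights may be negative and need not sum to one. Boundedness is required of the comparator only, and the minimization in \eqref{eq:ridge} is unconstrained.

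\subsection{Oracle Inequality}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds under \eqref{eq:ass}, with $s_0^2=C_0VB^2$. Fix an admissible $\Theta=(\mu,\gamma)$ and $\eta>0$. With probability at least $1-e^{-\eta}$, both statements below hold for all $s>0$, all stationary points $\hat t$ of $\ell_s$ and all corresponding $\Thh$, where
\[
\Rem=\frac{C_0B^2(J+\eta)}{m}+\frac{(s_0^2-s^2)_+\df(\hat t)}{N}.
\]
\begin{itemize}
\item[(a)] At every stationary point,
\[
\mR(\hat g)\le\mR(g_\Theta)+\frac{2s}{N}\sum_{j=1}^J\|W_j\|_F\|\gamma_j\|+\Rem .
\]
In particular, if $\gamma=0$ and $s\ge s_0$, then
\begin{equation}\label{eq:safe}
\mR(\hat g)\le\mR(g_\Theta)+\frac{C_0B^2(J+\eta)}{m}.
\end{equation}
\item[(b)] If $\hat t$ is a global minimizer of $\ell_s$, then
\[
\mR(\hat g)\le\mR(g_\Theta)+\frac1N\inf_{t\in[0,\infty)^J}\Big\{\frac12\|\gamma\|_t^2+2s^2\Lambda(t)\Big\}+\Rem .
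\]
\end{itemize}
\end{theorem}

Inequality \eqref{eq:safe} says that adding $JM$ coefficients and tuning $J$ penalties costs no more, in order, than learning $J$ constant weights. The rate is optimal when $J\le m$ and $m$ is proportional to $n$ \citep{tsybakov}. It holds whichever stationary point the algorithm reaches and for every $M$, including $M>N$.

The other terms describe the gain from varying weights. For features of bounded norm and fixed $s$, $\gamma$, $J$ and $V$, the extra term in (a) is $O(m^{-1/2})$. In (b) the penalties are those best suited to the comparator. A weight that is constant in the comparator contributes nothing, since we may take $t_j=0$. As the theorem is uniform in $s$, it also covers an estimated variance below the floor. The price is the observable second term of $\Rem$.

\begin{remark}[Note on assumptions]
No moment, eigenvalue or small-ball condition is imposed on the features, and no stability condition on the learners. There are also restrictions. The basis is fixed independently of the data. The risk refers to the learners trained on the splits, and not to their refits on the full sample. The bound is uninformative for leave-one-out validation, where $m=1$. Finally, our proof gives $C_0$ of order $10^6$, so it identifies the order of the floor and not a value for practical use.
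\end{remark}

\begin{remark}[Restricted likelihood]\label{rem:reml}
Restricted maximum likelihood, as used by \citet{wood}, replaces $K_j$ by $\Pi K_j\Pi$ in $\Lambda$, $\df$ and \eqref{eq:kkt}, where $\Pi$ projects onto the orthogonal complement of the columns of $F$. Theorem~\ref{thm:main} holds for this version too.
\end{remark}

\subsection{Adaptation to Smooth Weights}

Suppose the weights depend on a covariate $\tilde x\in[0,1]^d$, which is a fixed function of $x$. Let $\phi_{lk}$, $l\ge0$, be functions on $[0,1]^d$ such that level $l$ has at most $c_\phi2^{ld}$ members and $\sum_k|\phi_{lk}|\le c_\phi$. Define
\[
\mathcal W_\beta(H)=\Big\{\mu+\sum_{l,k}c_{lk}\phi_{lk}\ :\ \mu\in\R,\ |c_{lk}|\le H2^{-l\beta}\Big\}.
\]
For sufficiently regular compactly supported wavelets, normalized in the supremum norm, this class contains a H\"older ball of order $\beta$ \citep[Section~4.3]{gine}. Choose $\alpha>0$ and any $L$ with $2^{Ld}\ge N$, and use the basis $E=(2^{-l\alpha}\phi_{lk})_{l\le L,\,k}$.

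\begin{theorem}\label{thm:adapt}
Assume \eqref{eq:ass} and $|f_{jv}|\le B$, and let $\hat g$ be computed from a global minimizer of $\ell_{s_0}$. Let $d/2<\beta<\alpha+d/2$, and let $w_1,\ldots,w_J\in\mathcal W_\beta(H)$ be nonrandom weights for which $g_w=(\sum_jw_jf_{jv})_{v\le V}$ is admissible. Then
\[
\E\,\mR(\hat g)\le\E\,\mR(g_w)+Cm^{-2\beta/(2\beta+d)},
\]
where $C$ depends only on $B,H,J,V,d,\alpha,\beta$ and $c_\phi$.
\end{theorem}

The estimator uses neither $\beta$ nor $H$, and it also satisfies \eqref{eq:safe}. The leading constant is one although $g_0$ need not be close to any stack. For wavelets and $m$ proportional to $n$ the rate is minimax, because a single constant base predictor already gives H\"older regression \citep{stone}.

\section{Analytical Studies}\label{sec:ex}

Both examples have $J=V=B=1$, a fixed base predictor $f$, and satisfy \eqref{eq:ass}.

\subsection*{Case 1: Working Variance without a Floor}

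Let $X\in\{0,1,\ldots,M\}$ take each nonzero value with probability $1/(8M)$. Let $f(x)=1\{x\ne0\}$, and let $E$ consist of the indicators of $1,\ldots,M$. Let $Y$ be $f(X)$ times an independent random sign. Then $g_0=0$, so a constant weight is exact, and ordinary stacking has risk $O_P(1/m)$.

\begin{proposition}\label{prop:floor}
Let $M\to\infty$ and $m/(M\log M)\to\infty$. With probability tending to one, every stationary point with $s\le1/2$ has $\mR(\hat g)\ge M/(5m)$. Moreover, both the variance estimate $\|r\|^2/m$ of \citet{ws} and the maximum likelihood estimate $q(\hat t)/m$ are below $1/4$ with probability tending to one.
\end{proposition}

The estimated variance is an average over the whole covariate space. It understates the noise in the region where the weights act, and the likelihood mistakes that noise for variation in the weight.

\subsection*{Case 2: A Local Optimum}

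Let $X=(X^{(1)},X^{(2)})$ consist of independent random signs. Put $a=m^{-1/4}$, $f=1$, $E(X)=(X^{(1)},aX^{(2)})^\top$ and $Y=aX^{(2)}$. The parameter $\mu=0$, $\gamma=(0,1)^\top$ is exact.

\begin{proposition}\label{prop:local}
Fix $s\ge\max(2,s_0)$ and let $m\to\infty$. With probability tending to one, $t=0$ is a strict local minimizer of $\ell_s$, and its risk is at least $m^{-1/2}$. Global minimizers have risk $O_P(m^{-1}\log m)$.
\end{proposition}

\subsection*{Summary}

Case~1 shows that a floor of order $B^2$ is necessary for \eqref{eq:safe}. Case~2 shows that the rate in Theorem~\ref{thm:main}(a) is attained, so part (b) does not extend to all stationary points.

\section{Concluding Remarks}\label{sec:conc}

Under \eqref{eq:ass}, with clipping and a variance floor, CDST keeps the optimal guarantee of ordinary stacking against bounded comparators, whatever the size of the basis. Global optimization adds a fast guarantee against covariate-dependent weights. A poor local optimum can therefore forgo part of the gain, but it cannot lose more than $O(J/m)$ to constant weights. It remains open whether the factor $V$ in the floor is necessary, whether the floor can be calibrated from the data, and which stability conditions would extend the results to refitted learners.

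\section*{Appendix A: General Inequalities for Clipped Predictors}

In this appendix there is one validation sample $(X_i,Y_i)_{i\le m}$ satisfying \eqref{eq:ass}, and $g$ is a fixed function with $|g|\le B$. Put $z_i=Y_i-g(X_i)$ and
\[
\mS(h)=\sum_{i=1}^m\Big\{\frac32h(X_i)^2-2z_ih(X_i)\Big\}.
\]
This is the empirical excess loss of $g+h$ over $g$, plus $\frac12\sum_ih(X_i)^2$. The use of such a quadratic offset to obtain leading constant one goes back to \citet{audibert} and \citet{liang}.

\subsection*{A.1 Inequality for a Fixed Penalty}

\begin{theorem}\label{thm:fixed}
Let $\Phi:\mathcal X\to\R^p$ be measurable, $h_b=b^\top\Phi$ and $G=\sum_i\Phi(X_i)\Phi(X_i)^\top$. For $\eta>0$, with probability at least $1-e^{-\eta}$, all $b\in\R^p$ satisfy
\[
m\big\{R(T(g+h_b))-R(g)\big\}\le\mS(h_b)+\|b\|^2+(64B)^2\big[6\tr\{G(I+G)^{-1}\}+\eta\big].
\]
\end{theorem}

Any $k$ coordinates of $b$ may be left unpenalized. The trace is then computed from the remaining features and increased by $k$. To see this, multiply those $k$ features by $u>0$. They add a positive semidefinite matrix of rank at most $k$ to the $m\times m$ Gram matrix, which raises the trace by at most $k$. Their penalty is divided by $u^2$. With this bound on the trace the events decrease in $u$, and we let $u\to\infty$. The simplest consequence is of independent interest.

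\begin{corollary}\label{cor:ls}
Assume \eqref{eq:ass}. Let $\tilde g$ be any least squares fit in a $p$-dimensional linear space that contains $g$, where $|g|\le B$. With probability at least $1-e^{-\eta}$,
\[
R(T\tilde g)\le R(g)+(64B)^2(6p+\eta)/m .
\]
\end{corollary}

Indeed, $h=\tilde g-g$ is orthogonal to the residuals, so $\mS(h)=-\frac12\sum_ih(X_i)^2\le0$.

The proof of Theorem~\ref{thm:fixed} combines three ideas from elsewhere. These are Gaussian perturbation of the coefficients \citep{ac}, the expansion of an expected determinant into minors, as in volume sampling \citep{derezinski}, and comparison with a thinned sample \citep{clarkson}. We perturb in $\mathbb C^p$ because the Gaussian normalizing constant is then a determinant, and not its square root.

\subsection*{A.2 Inequality Uniform over the Penalties}

Now take $V=1$ and fixed base predictors $f_1,\ldots,f_J$ in the notation of Section~\ref{sec:method}.

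\begin{theorem}\label{thm:unif}
There is an absolute constant $C_1$ such that
\[
\Delta=\sup_{t,\Theta}\Big[m\{R(Tg_\Theta)-R(g)\}-\mS(g_\Theta-g)-\|\gamma\|_t^2-C_1B^2\df(t)\Big]
\]
satisfies $P\{\Delta>C_1B^2(J+\eta)\}\le e^{-\eta}$ for all $\eta>0$.
\end{theorem}

The supremum can be restricted to rational arguments, so $\Delta$ is measurable. The proof groups the penalty vectors by the expected degrees of freedom of each weight function. These shares decrease when any other weight is penalized less, so upper bounds on them are preserved by coordinatewise maxima. The same closure argument is familiar from cross-monotonic cost sharing \citep{moulin}.

\section*{Appendix B: Proofs}

For positive semidefinite $K$ and $K'$ we use the standard inequality
\begin{equation}\label{eq:subadd}
\log\det(I+K+K')\le\log\det(I+K)+\log\det(I+K'),
\end{equation}
and the fact that $K\mapsto\tr\{K(I+K)^{-1}\}$ is increasing and concave.

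\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a bound for any admissible family $g$.} Condition on the observations outside $\mI_v$ and apply Theorem~\ref{thm:unif} to split $v$, with comparator $g_v$. Call the supremum $\Delta_v$, and put $\Xi_v=\{\Delta_v/(C_1B^2)-J\}_+$. Then $\E e^{\Xi_v/2}\le2$. By convexity the same bound holds for the average of the $\Xi_v$, whatever their dependence. Hence, with probability at least $1-e^{-\eta}$,
\[
\sum_v\Delta_v\le C_1VB^2(J+2\eta+2\log2)\le3C_1VB^2(J+\eta).
\]
We work on this event and evaluate each supremum at $(V\hat t,\Thh)$.

Let $G_v$ be the sum over $i\in\mI_v$ of the outer products of the vectors $(\hat t_j^{1/2}f_{jv}(X_i)E(X_i))_{j\le J}$. The degrees of freedom of split $v$ at $V\hat t$ equal $\tr\{VG_v(I+VG_v)^{-1}\}$. By concavity, their sum over $v$ is at most $V\df(\hat t)$. The penalties sum to $V\|\hat\gamma\|^2_{V\hat t}=\|\hat\gamma\|^2_{\hat t}$. With $\mathbf h=\bg_\Thh-\bg$, we obtain
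\[
N\{\mR(\hat g)-\mR(g)\}\le\tfrac32\|\mathbf h\|^2-2(y-\bg)^\top\mathbf h+\|\hat\gamma\|_{\hat t}^2+C_1VB^2\{\df(\hat t)+3(J+\eta)\}.
\]
Since $y-\bg=r+\mathbf h$, identity \eqref{eq:balance} shows that the first three terms on the right equal
\[
2r^\top\bg-\tfrac12\|\mathbf h\|^2-\|\hat\gamma\|_{\hat t}^2
=2r^\top\bg-\tfrac12\big\{\|\mathbf h\|^2+\|\hat\gamma\|_{\hat t}^2\big\}-\tfrac12s^2\df(\hat t).
\]
Take $C_0=4C_1$. As $s_0^2/4-s^2/2\le(s_0^2-s^2)_+$, we conclude that
\begin{equation}\label{eq:master}
N\{\mR(\hat g)-\mR(g)\}\le2r^\top\bg-\tfrac12\big\{\|\bg_\Thh-\bg\|^2+\|\hat\gamma\|_{\hat t}^2\big\}+N\,\Rem .
\end{equation}

\emph{Step 2: part (a).} By \eqref{eq:kkt}, $\|W_j^\top r\|^2\le s^2\tr K_j=s^2\|W_j\|_F^2$. Since $F^\top r=0$, this gives $r^\top\bg_\Theta\le s\sum_j\|W_j\|_F\|\gamma_j\|$. Insert this in \eqref{eq:master}.

\emph{Step 3: part (b).} Let $\hat t$ be a global minimizer. We claim that for all $t$, $\gamma$, $\Theta'=(\mu',\gamma')$ and $a>0$, the vector $u=\sum_jW_j\gamma_j$ satisfies
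\begin{equation}\label{eq:global}
2r^\top u\le a\big\{\|u-\bg_{\Theta'}\|^2+\|\gamma'\|_{\hat t}^2+\|\gamma\|_t^2\big\}+s^2\Lambda(t)/a .
\end{equation}
We may assume that the right side is finite. Evaluate the criterion defining $q(\hat t+t)$ at $\Thh-a\Theta'+a(0,\gamma)$. By the Cauchy--Schwarz inequality, its penalty is at most $\|\hat\gamma-a\gamma'\|_{\hat t}^2+a^2\|\gamma\|_t^2$. Therefore
\begin{align*}
q(\hat t+t)&\le\|r-a(u-\bg_{\Theta'})\|^2+\|\hat\gamma-a\gamma'\|_{\hat t}^2+a^2\|\gamma\|_t^2\\
&=q(\hat t)-2ar^\top u+a^2\big\{\|u-\bg_{\Theta'}\|^2+\|\gamma'\|_{\hat t}^2+\|\gamma\|_t^2\big\}.
\end{align*}
The other cross terms cancel, because $r^\top\bg_{\Theta'}=\sum_{j:\hat t_j>0}\hat\gamma_j^\top\gamma_j'/\hat t_j$ by \eqref{eq:normal}. On the other hand, $\ell_s(\hat t)\le\ell_s(\hat t+t)$ and \eqref{eq:subadd} give $q(\hat t)\le q(\hat t+t)+s^2\Lambda(t)$. This proves \eqref{eq:global}.

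Now take $a=1/2$ and $\Theta'=(\hat\mu-\mu,\hat\gamma)$. Then $u-\bg_{\Theta'}=\bg_\Theta-\bg_\Thh$ and $r^\top u=r^\top\bg_\Theta$, so \eqref{eq:master} yields (b).

For Remark~\ref{rem:reml}, note that $\Pi r=r$. Thus \eqref{eq:balance} and Steps~2 and~3 hold with the projected matrices. By eigenvalue interlacing, the original degrees of freedom exceed the projected ones by at most $J$. This adds $C_1VB^2J$ in Step~1, which the choice $C_0=4C_1$ covers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Constants in $\lesssim$ may depend on the quantities listed in the theorem. Let $t^{(l)}$ have all coordinates equal to $2^{l(2\alpha+d)}/N$. The part of $K(t^{(l)})$ that comes from level $l'$ has rank $\lesssim2^{l'd}$ and trace $\lesssim2^{l(2\alpha+d)-2l'\alpha}$. By \eqref{eq:subadd} and concavity of the logarithm,
\[
\Lambda(t^{(l)})\lesssim\sum_{l'\ge0}2^{l'd}\log\big\{1+2^{(l-l')(2\alpha+d)}\big\}\lesssim2^{ld}.
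\]
Choose $l_*$ with $2^{l_*}\le N^{1/(2\beta+d)}<2^{l_*+1}$, so that $l_*\le L$. Put $A_N=N^{d/(2\beta+d)}$. Both $2^{l_*d}$ and $N2^{-2l_*\beta}$ are $\lesssim A_N$. Decompose
\[
\bg_w=F\mu+u_*+\sum_{l_*<l\le L}u_l+u_\infty ,
\]
where $u_*$, $u_l$ and $u_\infty$ collect the levels up to $l_*$, the level $l$, and the levels above $L$. Each entry of the contribution of level $l$ is $\lesssim2^{-l\beta}$ in absolute value. For $l\le L$, its coefficients in the basis $E$ have squared norm $\lesssim2^{l(d+2\alpha-2\beta)}$.

Since $d+2\alpha>2\beta$, the coefficients of $u_*$ have squared $t^{(l_*)}$-norm $\lesssim N2^{-2l_*\beta}$. Apply \eqref{eq:global} with $t=t^{(l_*)}$, $a=1/4$ and $\Theta'=(\hat\mu-\mu,\hat\gamma)$. Here $\|u_*-\bg_{\Theta'}\|^2\le2\|\bg_w-\bg_\Thh\|^2+CN2^{-2l_*\beta}$, so
\[
2r^\top u_*\le\tfrac12\big\{\|\bg_\Thh-\bg_w\|^2+\|\hat\gamma\|_{\hat t}^2\big\}+CA_N .
\]
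For $u_l$, apply \eqref{eq:global} with $t=t^{(l)}$ and $\Theta'=0$, and optimize over $a$. This gives $r^\top u_l\lesssim N^{1/2}2^{-l(\beta-d/2)}$. As $\beta>d/2$, these bounds sum over $l>l_*$ to $\lesssim A_N$.

Finally, $\|r\|\le\|y\|$ and $\E\|y\|^2\le2NB^2$. Hence $\E|r^\top u_\infty|\lesssim N2^{-L\beta}\le N^{1-\beta/d}\le A_N$, again because $\beta>d/2$. Insert these bounds in \eqref{eq:master} with $g=g_w$ and $s=s_0$, integrate over $\eta$, and divide by $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Dividing $Y$, $g_0$, $g$ and $b$ by $64B$, we may assume $B=1/64$. Then $\rho=g_0-g$ satisfies $|\rho|\le1/32$. For $b\in\mathbb C^p$ let $h_b=b^\top\Phi$ and
\begin{gather*}
\psi_b(x,y)=\exp\big[-\tfrac32|h_b(x)|^2+2\{y-g(x)\}\re h_b(x)\big],\\
\bar\psi_b(x)=\exp\big\{-\tfrac54|h_b(x)|^2+2\rho(x)\re h_b(x)\big\},\qquad \kappa_b(x)=e^{-|h_b(x)|^2}.
\end{gather*}
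By \eqref{eq:ass} and $2B^2\le1/4$, we have $\E[\psi_b\mid X]\le\bar\psi_b$. Also $\bar\psi_b\le e^{1/256}\kappa_b$, because $2\rho\re h_b\le|h_b|^2/4+4\rho^2$. Define the bounded function
\[
\mA(b)=\int\Big\{1-\bar\psi_b-\frac{1-\kappa_b}{10}\Big\}dP_X\le1 .
\]
We use $e^{1+1/256}\le31/11$, the bound $ue^{1-u}\le1$, and $e^{-u/10}\le1-u/11$ for $u\in[0,1]$. They give
\begin{equation}\label{eq:compare}
\frac{e^{\mA(b)}}{31}\,\E[\psi_b\mid X]\le\frac{\kappa_b(X)}{11},\qquad
e^{\mA(b)}\,\E\psi_b\le\frac{10}{11}+\frac{\E\kappa_b}{11}.
\end{equation}

\emph{Step 1: an integral with expectation at most one.} For $U\subset\{1,\ldots,m\}$, let $\Gamma_U\ge0$ be the Gram determinant of $(\Phi(X_i))_{i\in U}$, with $\Gamma_\emptyset=1$. For any numbers $c_i$,
\[
\det\Big\{I+\sum_ic_i\Phi(X_i)\Phi(X_i)^\top\Big\}=\sum_U\Gamma_U\prod_{i\in U}c_i .
\]
Let $\delta_i$ be independent Bernoulli$(1/11)$ variables, independent of the data, and put $G_\delta=\sum_i\delta_i\Phi(X_i)\Phi(X_i)^\top$. Expand the determinant, and apply the first inequality of \eqref{eq:compare} for $i\in U$ and the second for $i\notin U$. By independence,
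\begin{align*}
\E\Big[\det(I+G/31)\,e^{m\mA(b)}\prod_i\psi_b(X_i,Y_i)\Big]
&\le\sum_U\E\Big[\Gamma_U\prod_{i\in U}\frac{\kappa_b(X_i)}{11}\Big]\Big(\frac{10}{11}+\frac{\E\kappa_b}{11}\Big)^{m-|U|}\\
&=\E\big[\det(I+G_\delta)\,e^{-b^*G_\delta b}\big].
\end{align*}
Multiply by $\pi^{-p}e^{-\|b\|^2}$ and integrate over $\mathbb C^p$. All terms are nonnegative, so Tonelli's theorem applies. The right side becomes one, since $\int e^{-b^*\Omega b}\,db=\pi^p/\det\Omega$ for positive definite $\Omega$. Hence $\E Z\le1$, where
\begin{gather*}
Z=\det(I+G/31)\,\pi^{-p}\int_{\mathbb C^p}e^{m\mA(b)-\mQ(b)}\,db,\\
\mQ(b)=\|b\|^2+\sum_i\big\{\tfrac32|h_b(X_i)|^2-2z_i\re h_b(X_i)\big\}.
\end{gather*}

\emph{Step 2: from the integral to each real $b$.} Fix the sample and $b\in\R^p$, and put $\Omega=I+\frac32G$. Let $\zeta$ have density $\pi^{-p}\det(\Omega)e^{-\zeta^*\Omega\zeta}$ on $\mathbb C^p$. The difference $\mQ(b+\zeta)-\mQ(b)-\zeta^*\Omega\zeta$ is real-linear in $\zeta$, so it has mean zero. Jensen's inequality gives
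\[
\log Z\ge m\,\E_\zeta\mA(b+\zeta)-\mQ(b)-\log\frac{\det\Omega}{\det(I+G/31)} .
\]
The last logarithm equals $\int_{1/31}^{3/2}\tr\{uG(I+uG)^{-1}\}\,du/u$. The trace is at most $\frac32\tr\{G(I+G)^{-1}\}$, and $\frac32\log(93/2)<6$. Moreover, $\mQ(b)=\mS(h_b)+\|b\|^2$, and $\log Z\le\eta$ with probability at least $1-e^{-\eta}$. It remains to prove
\begin{equation}\label{eq:point}
\E_\zeta\mA(b+\zeta)\ge R(T(g+h_b))-R(g).
\end{equation}

\emph{Step 3: a pointwise comparison.} Fix $x$, and write $h=h_b(x)$ and $\rho=\rho(x)$. Since $|g_0|\le B$, the integrand on the right side of \eqref{eq:point} is at most $\min(h^2-2\rho h,\,4B^2)$.

The variable $\xi=\zeta^\top\Phi(x)$ is circular complex Gaussian. Its variance $\nu\ge0$ may be arbitrarily large. For $a>0$ and real $w$,
\[
\E e^{-a|w+\xi|^2}=\frac1{1+a\nu}\exp\Big(-\frac{aw^2}{1+a\nu}\Big).
\]
Put $\omega=1-(1+5\nu/4)^{-1}$, $D=\frac54(h-\frac45\rho)^2$ and $\theta=\min(D,\frac12)-\frac45\rho^2\le\frac12$. The formula gives
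\[
\E_\zeta\bar\psi_{b+\zeta}(x)=(1-\omega)e^{4\rho^2/5-(1-\omega)D}\le e^{-\theta-\omega/2},\qquad
1-\E_\zeta\kappa_{b+\zeta}(x)\le\omega+\min(h^2,1).
\]
The first bound uses $1-\omega\le e^{-\omega}$ and $\omega+(1-\omega)D\ge\min(D,\frac12)+\omega/2$. The second uses $\nu/(1+\nu)\le\omega$. Now $e^{-\theta}(1-e^{-\omega/2})\ge e^{-1/2}\omega/3\ge\omega/10$. So, whatever the value of $\nu$, the integrand on the left side of \eqref{eq:point} is at least
\begin{equation}\label{eq:lower}
1-e^{-\theta}-\tfrac1{10}\min(h^2,1).
\end{equation}

If $|h|\le1/4$, then $D\le1/2$, so $\theta=\frac54h^2-2\rho h$ and $|\theta|\le\frac38|h|$. Since $1-e^{-\theta}\ge\theta-\theta^2$ and $\frac9{64}+\frac1{10}<\frac14$, expression \eqref{eq:lower} is at least $h^2-2\rho h$.

If $|h|>1/4$, then $\frac54h^2-2\rho h\ge h^2$, so $\theta\ge0.49\min(h^2,1)$. Since $1-e^{-\theta}\ge\frac23\theta$ on $[0,\frac12]$, expression \eqref{eq:lower} is at least $\frac15\min(h^2,1)\ge\frac1{80}>4B^2$. Integrating over $x$ proves \eqref{eq:point}.
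\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
\emph{Step 1: brackets for the penalties.} Define
\[
\pi_j(t)=\E\Big(t_j\tr\big[\{I+K(t)\}^{-1}K_j\big]\Big).
\]
The random variable inside lies in $[0,m]$, so $\pi_j$ is finite and continuous. We have $\sum_j\pi_j(t)=\E\df(t)$, and $\pi_j$ is nonincreasing in every coordinate other than the $j$th.

Fix $\bar t<\infty$. For $k\in\{0,1,2,\ldots\}^J$ let $|k|=\sum_jk_j$ and
\[
\mathcal C_k=\big\{t\in[0,\bar t]^J:\ k_j\le\pi_j(t)\le k_j+1\text{ for all }j\big\}.
\]
These compact sets cover $[0,\bar t]^J$. For nonempty $\mathcal C_k$, let $t^+$ and $t^-$ be its coordinatewise maximum and minimum. For each $j$ there is $t\in\mathcal C_k$ with $t_j=t_j^+$ and $t\le t^+$. Hence $\pi_j(t^+)\le\pi_j(t)\le k_j+1$. In the same way $\pi_j(t^-)\ge k_j$. Summing over $j$,
\begin{equation}\label{eq:bracket}
\E\df(t^-)\ge|k|,\qquad\E\df(t^+)\le|k|+J .
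\end{equation}

\emph{Step 2: concentration of the degrees of freedom.} Fix $t$, and let $\Phi_t=(t_j^{1/2}f_jE)_{j\le J}$ and $G=\sum_i\Phi_t(X_i)\Phi_t(X_i)^\top$. Then $\df(t)=\sum_ia_i$, where $a_i=\Phi_t(X_i)^\top(I+G)^{-1}\Phi_t(X_i)\in[0,1]$. Let $\df^{(i)}(t)$ be computed without observation $i$. Deleting an observation cannot increase $\df(t)$ and cannot decrease the other $a_{i'}$. Therefore
\[
0\le\df(t)-\df^{(i)}(t)\le a_i\le1,\qquad\sum_i\{\df(t)-\df^{(i)}(t)\}\le\df(t).
\]
A nonnegative function of independent variables with these two properties is called self-bounding. By \citet[Theorem~6.12]{blm}, it satisfies
\begin{equation}\label{eq:self}
\log\E e^{u\df(t)}\le(e^u-1)\,\E\df(t)\qquad\text{for all }u\in\R .
\end{equation}

\emph{Step 3: a union bound.} Put $\eta_k=\eta+|k|/4+3J$. By \eqref{eq:bracket} and \eqref{eq:self} with $u=\pm1$, each of the inequalities
\[
\df(t^+)\le2(|k|+J)+\eta_k,\qquad\df(t^-)\ge|k|/2-\eta_k
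\]
fails with probability at most $e^{-\eta_k}$. Next apply Theorem~\ref{thm:fixed} with the penalized features $\Phi_{t^+}$ and the $J+1$ unpenalized features $f_1,\ldots,f_J,g$. Outside a third event of probability at most $e^{-\eta_k}$, every $\Theta$ satisfies
\begin{equation}\label{eq:cell}
m\{R(Tg_\Theta)-R(g)\}-\mS(g_\Theta-g)\le\|\gamma\|_{t^+}^2+(64B)^2\big[6\{\df(t^+)+J+1\}+\eta_k\big].
\end{equation}
The total failure probability over all $k$ is at most $3e^{-\eta-3J}(1-e^{-1/4})^{-J}\le e^{-\eta}$.

On the complementary event, take $t\in\mathcal C_k$. Then $\|\gamma\|_{t^+}^2\le\|\gamma\|_t^2$. Also $\df(t)\ge\df(t^-)$, which gives $|k|\le4\{\df(t)+\eta+3J\}$. It follows that
\[
\eta_k\le\df(t)+2\eta+6J,\qquad\df(t^+)\le9\df(t)+10\eta+32J .
\]
The square bracket in \eqref{eq:cell} is thus at most $210\{\df(t)+J+\eta\}$. This proves the claim for the supremum over $t\in[0,\bar t]^J$, with $C_1=210\cdot64^2$. Let $\bar t\to\infty$.
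\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
For $c=1,\ldots,M$, let $n_c$ and $S_c$ be the number and the sum of the responses with $X_i=c$. By Chernoff's bound, $n_c=\{1+o_P(1)\}m/(8M)$ uniformly in $c$. Given the covariates, $\sum_cS_c^2$ has mean $\sum_cn_c$ and variance at most $2\sum_cn_c^2$. Hence $\sum_cS_c^2=\{1+o_P(1)\}m/8$.

Let $\hat w_c$ be the fitted value at $c$. Condition \eqref{eq:kkt} implies $\sum_c(S_c-n_c\hat w_c)^2\le s^2\sum_cn_c$. This remains true with $T\hat w_c$ in place of $\hat w_c$, because $|S_c|\le n_c$. For $s\le1/2$, the triangle inequality gives $\sum_cn_c^2(T\hat w_c)^2\ge\{1/4-o_P(1)\}m/8$. Therefore
\[
\mR(\hat g)=\frac1{8M}\sum_c(T\hat w_c)^2\ge\Big\{\frac14-o_P(1)\Big\}\frac Mm ,
\]
uniformly over the stationary points considered. The last assertion follows from $\|r\|^2\le q(\hat t)\le\|y\|^2=\{1+o_P(1)\}m/8$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
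At $t=0$ the fit is the sample mean, and $r_i=a(X_i^{(2)}-\bar X^{(2)})$. The first coordinate of $W_1^\top r$ is $O_P(am^{1/2})$, and the second lies in $[0,a^2m]$. Thus $\|W_1^\top r\|^2\le m+O_P(m^{1/2})$, whereas $s^2\tr K_1\ge4m$. So $\ell_s'(0)>0$ with probability tending to one. Every constant predictor has risk at least $a^2=m^{-1/2}$. For global minimizers, apply Theorem~\ref{thm:main}(b) to the exact parameter with $t=1$, and use $\Lambda(1)\le2\log(1+m)$.
\end{proof}

\section*{Appendix C: EM Algorithm}

We check that limits of the algorithm of \citet{ws} are stationary. As in that algorithm, $F$ has full column rank here. Let $\tau_j^2=s^2t_j$ be the current prior variances and $r=\{I+K(t)\}^{-1}(y-F\mu)$. In the working model, the conditional distribution of $\gamma_j$ has mean $t_jW_j^\top r$ and covariance $\tau_j^2[I-t_jW_j^\top\{I+K(t)\}^{-1}W_j]$. The update of $\tau_j^2$ is the conditional expectation of $\|\gamma_j\|^2/M$, so it is positive whenever $\tau_j^2$ is. Substituting these moments, the updates become
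\begin{align*}
\mu&\leftarrow\mu+(F^\top F)^{-1}F^\top r,\\
\tau_j^2&\leftarrow\tau_j^2+\frac{t_j^2}{M}\Big(\|W_j^\top r\|^2-s^2\tr\big[\{I+K(t)\}^{-1}K_j\big]\Big).
\end{align*}

Suppose the iterates start from positive $\tau_j^2$ and converge to a point with $s>0$. The first update gives $F^\top r=0$ in the limit, so \eqref{eq:normal} holds. If $\tau_j^2$ has a positive limit, the expression in parentheses tends to zero. If $\tau_j^2\to0$, that expression cannot have a positive limit, since the positive sequence $\tau_j^2$ would then eventually increase. These two statements are \eqref{eq:kkt}. The argument does not depend on how $s^2$ is updated. The limiting value is $s^2=\|r\|^2/N$ for the original update, and $s^2=\max(\|r\|^2/N,\,s_0^2)$ with the floor.

\end{document}
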